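# FLOW-HEDGE: THE MINIMAX REGRET OF DISTRIBUTED SEQUENCE PREDICTION ON EVERY BANDWIDTH-LIMITED NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies sequence prediction in a network where each agent observes only the loss of its own expert and each link carries a limited number of bits per round. For every network, agent and horizon $T$, the minimax regret of deterministic protocols is shown to be $\min\{T,\sqrt{T\Lambda}\}$ up to universal constants. The parameter $\Lambda$ adds up, over all $h$, the entropy of a polytope describing the information that can reach the agent in $h$ rounds. The rate is attained by a hierarchical algorithm, *Flow-Hedge*, and the lower bound allows arbitrary memory, interaction and network coding. As a consequence, randomization can improve the dependence on the number $N$ of experts exponentially, even for convex losses. On bounded-degree expanders with one-bit links and $T\ge N$, the deterministic regret is $\Theta(\sqrt{TN})$, while shared randomness gives $O(\sqrt T\ln N)$.

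## 1. INTRODUCTION

Prediction with expert advice gives guarantees without a statistical model of the data. For a bounded convex loss, the deterministic Hedge algorithm has regret $O(\sqrt{T\ln N})$ on every sequence, and randomization cannot improve this order [2]. The guarantee presumes that all $N$ losses reach the forecaster in every round.

Sahu and Kar [1] placed one expert at each agent of a network and asked how the regret depends on connectivity. Their *Dist-Hedge* algorithm sends $N$ real numbers over each link in each round. Its regret bound is of order $\sqrt{T\ln N\,(1+N^{3/2}r/(1-r))}$, where $1-r$ is the spectral gap. They left open what is possible under a communication budget.

We give each link an arbitrary budget of bits per round and determine the best guarantee that holds on every sequence. For each agent $v$, the minimax regret is

$$R_v(T)\asymp\min\big\{T,\sqrt{T\Lambda_v}\big\},\tag{1}$$

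where $\Lambda_v$ is defined in (2) and $\asymp$ hides only universal constants. The protocol attaining (1) is designed for the chosen agent. We also give one protocol that serves all agents and is optimal for the worst agent up to a factor $O(\ln N)$.

Delayed expert feedback is studied in [3], [4], without limits on bandwidth. The closest lower bound is Shamir's $\Omega(\sqrt{TN/b})$ for learners that retain $b$ bits of each loss vector [5]. It does not apply here, since our agents remember everything, and our randomized protocol beats it. Links of $b$ bits appear in [6], for online convex optimization with forwarded gradients. The works [7]–[9] count total communication with a coordinator. Obstacles specific to deterministic algorithms appear in [7] and, for memory, in [10]. Recent optimal rates for decentralized online convex optimization are expressed through the spectral gap and a compression ratio [11]. In contrast, (1) is tight on each individual network, in the spirit of universal optimality [12].

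Several tools are borrowed: flows over time [13], the entropy of a convex corner [14], hierarchies of exponential weights [15], rounding with carry (sigma-delta modulation), on-line arithmetic [16], and a scheduling theorem [17]. The update in Section 2 is a damped form of the interleaved copies of [3].

Section 2 sets up the prediction problem and analyzes a delayed, quantized Hedge. Section 3 constructs Flow-Hedge, Section 4 proves the main results, and Section 5 concludes. Throughout, $c,C>0$ are universal constants, $z(S)=\sum_{i\in S}z_i$, and vector inequalities are coordinatewise.

**Flows over Time.** Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ agents and capacities $b_e\in\{1,2,\dots\}\cup\{\infty\}$. Fix $v\in V$. The time-expanded network $G_h$ has vertices $(u,r)$ for $u\in V$ and $0\le r\le h$. It has arcs $(u,r-1)\to(u,r)$ of infinite capacity and, for neighbors $u,w$, arcs $(u,r-1)\to(w,r)$ of capacity $b_{uw}$.

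Let $f_h(S)$ be the maximum flow from $S\times\{0\}$ to $(v,h)$, with $f_h(S)=\infty$ if $v\in S$. It is at least $1$ if $S$ contains an agent within distance $h$ of $v$, and is $0$ otherwise. It is nondecreasing in $h$, and repeating a flow gives $f_{mh}\ge mf_h$. The *evacuation time*

$$\tau=\min\{h: f_h(S)\ge|S|\text{ for all }S\subseteq V\}$$

is the time needed to collect one bit from every agent. It bounds all distances to $v$. For probability vectors $p$ on $V$, define

$$K_h=\{z\in[0,1]^V: z(S)\le\max(1,f_h(S))\text{ for all }S\},\qquad H_h(p)=\min_{z\in K_h}\sum_i p_i\ln\frac1{z_i},$$

$$\Lambda=\Lambda_v=\tau+\max_p\sum_{h\ge0}H_h(p).\tag{2}$$

Informally, $H_h$ measures how many experts must share each bit that can reach $v$ within $h$ rounds. The set $K_h$ contains all probability vectors, and contains $\mathbf 1$ when $h\ge\tau$. Hence $\tau\le\Lambda\le\tau(1+\ln N)$.

## 2. ONLINE LEARNING: SEQUENCE PREDICTION

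In round $t$ the forecaster chooses a probability vector $q_t$ on the experts. A genie forms the corresponding average of their predictions, and the outcome is then revealed. We keep the assumptions of [1].

**Assumption A1.** *The loss is convex in the prediction and lies in $[0,1]$.*

**Assumption A2.** *The decision space is convex.*

Let $\ell_t\in[0,1]^V$ list the experts' losses. By Jensen's inequality, the regret against expert $i$ is at most $\sum_t(\langle q_t,\ell_t\rangle-\ell_{i,t})$. Equality holds for linear losses on the simplex, where every loss vector can occur. We therefore work with this worst case.

For $\eta>0$ and a probability vector $\pi$, the *mix loss* is

$$M_\pi(y)=-\frac1\eta\ln\sum_B\pi(B)e^{-\eta y(B)}.$$

It is concave in $y$, is $1$-Lipschitz in the maximum norm, and lies between the extreme coordinates of $y$.

*Rounding with carry* at precision $\epsilon$, with $1/\epsilon$ an integer, acts on a sequence $a_n\in[0,1]$. Put $\rho_0=0$, let $\hat a_n$ be the largest multiple of $\epsilon$ not exceeding $a_n+\rho_{n-1}$, and define $\rho_n$ by

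$$a_n-\hat a_n=\rho_n-\rho_{n-1}.$$

Then $\hat a_n\in[0,1]$, $0\le\rho_n<\epsilon$ and $\sum\hat a_n\le\sum a_n$. Precision $0$ means no rounding. Suppose that vectors satisfy $\rho_0=0$ and $0\le\rho_n\le\epsilon$, and that $\alpha_n$ are sub-probability vectors with $\alpha_{n+1}\ge e^{-\theta_n}\alpha_n$, $\theta_n\ge0$. Summation by parts gives

$$\sum_n\langle\alpha_n,\rho_n-\rho_{n-1}\rangle\le\epsilon\Big(1+\sum_n\theta_n\Big).\tag{3}$$

Our basic unit has a prior $\pi^0$, a block length $\Delta$ and a precision $\epsilon$. It receives vectors $y_t$ with entries in $[0,1]$. Let $\bar y_n$ be their average over block $n$, and obtain $\hat y_n$ by rounding each coordinate of this sequence with carry. During block $n$ the unit uses the weights $\pi_n\propto e^{w_n}$, where

$$w_1=w_2=\ln\pi^0,\qquad w_{n+2}=\tfrac12\,(w_{n+1}+w_n-\eta\hat y_n).\tag{4}$$

The *report* $\hat y_n$ is thus not needed until block $n+2$.

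**Theorem 2.1.** *The weights satisfy $\pi_{n+1}\ge e^{-2\eta}\pi_n$. If $\Delta$ divides $T$ and $n(t)$ is the block of round $t$, then for every coordinate $B$,*

$$\sum_{t=1}^T\big(M_{\pi_{n(t)}}(y_t)-y_t(B)\big)\le\frac{3\Delta}\eta\ln\frac1{\pi^0(B)}+\epsilon(\Delta+4\eta T).\tag{5}$$

*Proof:* We have $w_{n+2}-w_{n+1}=-\frac12(w_{n+1}-w_n+\eta\hat y_n)$. By induction $\|w_{n+1}-w_n\|_\infty\le\eta$, which gives the first claim.

Let $W_n=\ln\sum_Be^{w_n(B)}$. By Cauchy–Schwarz, $2W_{n+2}\le W_{n+1}+W_n-\eta M_{\pi_n}(\hat y_n)$. Therefore $\Psi_n=2\ln\pi_{n+1}(B)+\ln\pi_n(B)$ satisfies

$$\Psi_{n+1}-\Psi_n\ge\eta\big(M_{\pi_n}(\hat y_n)-\hat y_n(B)\big).$$

Since $\Psi_1=3\ln\pi^0(B)$ and $\Psi_n\le0$,

$$\sum_nM_{\pi_n}(\hat y_n)\le\sum_n\bar y_n(B)+\frac3\eta\ln\frac1{\pi^0(B)}.$$

The gradient $\alpha_n$ of $M_{\pi_n}$ at $\hat y_n$ is a probability vector within a factor $e^{\eta}$ of $\pi_n$, so $\alpha_{n+1}\ge e^{-4\eta}\alpha_n$. Concavity and (3) give

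$$\sum_n\big(M_{\pi_n}(\bar y_n)-M_{\pi_n}(\hat y_n)\big)\le\epsilon(1+4\eta T/\Delta).$$

Finally, concavity bounds the sum of $M_{\pi_n}(y_t)$ over block $n$ by $\Delta M_{\pi_n}(\bar y_n)$. ∎

The only term in (5) that grows with $T$ is proportional to $\epsilon$. This allows us to stack arbitrarily many units, provided their precisions have bounded sum.

## 3. DISTRIBUTED SEQUENCE PREDICTION

In round $t$, agent $v$ chooses $q_t$ from what it has seen. Each agent $i$ then observes $\ell_{i,t}$ and sends $b_e$ bits over each incident edge $e$. Messages arrive by the end of the round and may be arbitrary functions of the sender's history. An edge with $b_e=\infty$ carries unrestricted messages. As in Dist-Hedge, the genie's output is not an input to the protocol.

**Assumption A3.** *The network is connected, and the network, its capacities and $T$ are known.*

Taking the infimum over deterministic protocols, define

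$$R_v(T)=\inf\ \sup_{\ell_1,\dots,\ell_T}\ \max_{i\in V}\sum_{t=1}^T\big(\langle q_t,\ell_t\rangle-\ell_{i,t}\big).$$

In this section we replace infinite capacities by $N$, which changes neither $\tau$ nor $K_h$.

**Allocating bandwidth.** Put $J=\lceil\log_2\tau\rceil$ and $K^j=K_{\lfloor2^j\rfloor}$ for $-1\le j\le J$.

**Lemma 3.1.** *There are positive vectors $z^j\in K^j$ with $z^J=\mathbf 1$, a probability vector $p$, and a number $\Lambda'$ between $(\Lambda-\tau)/2$ and $2(\Lambda-\tau)$ such that*

$$\sum_{j=-1}^J2^j\ln\frac1{z_i^j}\le\Lambda'\quad\text{for all }i,\text{ with equality if }p_i>0,\tag{6}$$

$$\sum_ip_i\,y_i/z_i^j\le1\quad\text{for all }j\text{ and all }y\in K^j.\tag{7}$$

*Proof:* Let $\Lambda'$ be the minimum over $\prod_jK^j$ of the convex function $\max_i\sum_j2^j\ln(1/z_i^j)$. It is attained at positive vectors, and we may take $z^J=\mathbf 1$. The optimality condition for a maximum gives $p$, supported on the maximizing indices, such that each $z^j$ minimizes $\sum_ip_i\ln(1/z_i)$ over $K^j$. This gives (6), and the first-order condition for $z^j$ is (7).

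Thus $\Lambda'=\sum_j2^jH_{\lfloor2^j\rfloor}(p)$, and by (6) no other $p$ gives a larger sum. Since $H_h$ is nonincreasing in $h$, this dyadic sum is always within a factor $2$ of $\sum_hH_h$. ∎

Fix a breadth-first tree rooted at $v$. For $0\le k\le J$, the *shell* $V_k$ consists of the agents whose distance from $v$ lies in $(2^{k-1},2^k]$. Put

$$x^j=\sum_{l=-1}^j2^{l-J}z^l,\qquad m_j=\min(j,J-j).$$

The vectors $x^j$ increase with $j$, and

$$x^J\ge\mathbf 1,\qquad 2^{J-j}x^j\in2K^j,\qquad x^{k-1}(V_k)<1.\tag{8}$$

The last inequality holds because $z^l(V_k)\le1$ for $l<k$. The *rank* of a nonempty $B\subseteq V_k$ is the least $j$ with $x^j(B)\ge1$. It lies in $[k,J]$ and cannot increase as $B$ grows. Intuitively, a set of rank $j$ owns enough bandwidth to report every $2^j$ rounds.

**The hierarchy.** We merge singletons into larger *groups*. A merge creates a group $A$ from its *parts*. It takes place at an agent, the *host* of $A$, and assigns a *scale* $j_A$ and a prior $\pi_A^0$ on the parts. The singleton $\{i\}$ is hosted at $i$.

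Treat each nonempty shell $V_k$ separately, going up the tree. Agent $u$ starts with the groups passed up by its children, together with $\{u\}$ if $u\in V_k$. Let $a=\lceil k/2\rceil$ if $u\ne v$, and $a=0$ if $u=v$. A set of rank $j$ is *rich* if $2^{J-j}x^j(B)\ge2^a$, and *poor* otherwise. For $j=J,J-1,\dots,k$, perform Steps 1 and 2.

1. While some nonempty collection of poor groups of rank $j$ has a union that is not a poor set of rank $j$, merge a minimal such collection.
2. While some collection of rich groups of rank $j$ has a union of smaller rank, merge a minimal such collection. Then merge the remaining rich groups of rank $j$, if there are at least two.

These merges have scale $j$ and prior $\pi_A^0(B)=x^{j-1}(B)/x^{j-1}(A)$. Afterwards the groups of rank at most $J-a$ are rich, so they have distinct ranks.

3. List these groups by increasing rank. Starting from the first, merge in the others one at a time. Each merge has as its scale the rank of the added group, and gives that group prior $2^{-2a-1}$.

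An agent $u\ne v$ then passes all its groups to its parent. A group that is passed over an edge is called *travelling*. At $v$, Step 3 produces the single group $V_k$. Finally, $v$ starts from $\{v\}$ and merges in $V_0,V_1,\dots$ in turn, using scale $k$ and prior $(\frac12,\frac12)$ when it adds $V_k$.

Groups formed at $v$ get precision $\epsilon_A=0$. A group of scale $j$ formed elsewhere gets $\epsilon_A=8^{-s_A}$, where $s_A=m_j$ in Step 1 and $s_A=\max(m_j,a)$ in Steps 2 and 3. For such a group, the construction gives

$$m_j\le s_A\le j,\qquad 2^{J-j}x^j(B)\ge2^{s_A}\ \text{ for every part }B.\tag{9}$$

**Lemma 3.2.** *Let $\{i\}=A_0\subset A_1\subset\dots\subset A_m=V$ be the groups containing $i$.*

*(a) $\sum_{r\ge1}2^{j_{A_r}}\ln\big(1/\pi^0_{A_r}(A_{r-1})\big)\le C\Lambda$.*

*(b) $\sum_{r\ge1}\epsilon_{A_r}\le12$. If $i\in V_k$, all these scales are at least $k$, and each occurs at most $2^{k+3}$ times.*

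*(c) The travelling groups of $V_k$ can be colored with $\chi_k\le C(k+1)2^{k/2}$ ordered colors, so that groups crossing a common edge have different colors and a superset never has a smaller color.*

*Proof:* (a) A merge of scale $j$ in Steps 1–2 has $x^{j-1}(A)<2$. Indeed, each part has mass below $1$, and so does the union of the other parts, by minimality or because $A$ still has rank $j$. The logarithms for these merges therefore telescope to at most $\ln^+(2/x_i^{j-1})$. Since $x_i^{j-1}\ge2^{j-1-J}z_i^{j-1}$, (6) bounds their total contribution by $2\Lambda'+C\tau$.

In Step 3, expert $i$ is in the added group at most once for each $j$, because the rank of its group then drops. As $a\le J-j$, this costs at most $2^j(2(J-j)+1)$. Being in the other part costs at most $2^j4^{-a}$, at most once per agent for each $j$. The chain visits at most $2^k$ agents besides $v$, so these costs total at most $2^{j+1}$. The final merges cost at most $2^j$ per scale. Summing over $j$ gives $C\tau$.

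(b) At scale $j$, the chain has at most one merge from Step 1, since no superset of its result is poor of rank $j$. It has at most two further merges per agent, and one final merge. This gives the count. The precisions at scale $j$ sum to at most

$$8^{-m_j}+2^{k+1}4^{-\lceil k/2\rceil}2^{-m_j}\le3\cdot2^{-m_j},$$

and $\sum_j2^{-m_j}\le4$.

(c) With $a=\lceil k/2\rceil$, order the following classes: poor of rank $J$, rich of rank $J$, and so on down to rank $J-a+1$, followed by one class for all smaller ranks. Taking a superset never moves to an earlier class. Each edge is crossed by at most one group from each class that is not poor, so such a class needs one color.

Two nested travelling groups are never in the same poor class. By Step 1, fewer than $2^a$ groups of a poor class cross any edge. They travel along upward paths, which we color greedily by increasing depth of their upper endpoints. Any earlier path sharing an edge with the current path contains its top edge, so $2^a$ colors suffice. Use successive palettes for successive classes. ∎

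**The Flow-Hedge algorithm.** Let $L$ be a large universal integer. The *$j$-blocks* are the consecutive intervals of $L2^j$ rounds. Each group $B$ has a value $y_{B,t}$ and hands a value $\tilde y_{B,t}$ to its parent group.

- For $i\in V_k$, $y_{\{i\},t}$ is the average loss of $i$ over the $k$-block containing $t$. Also $y_{\{v\},t}=\ell_{v,t}$.
- A merged group $A$ runs (4) on the values $\tilde y_{B,t}$ of its parts, with prior $\pi_A^0$, block length $L2^{j_A}$ and precision $\epsilon_A$. Its weights in round $t$ are denoted $\pi_{A,t}$, and $y_{A,t}=M_{\pi_{A,t}}\big((\tilde y_{B,t})_B\big)$.
- The value of a travelling group $B\subseteq V_k$ is constant on $k$-blocks. Rounding these block values with carry at precision $8^{-k}$ gives $\tilde y_B$. For other groups, $\tilde y_B=y_B$.
- Agent $v$ plays $q_t(i)=\prod_{r\ge1}\pi_{A_r,t}(A_{r-1})$, along the chain of $i$.

Values are computed only after their block has ended. To deliver the reports in time, we use the following result.

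**Scheduling theorem** (Andrews et al. [17]). *Suppose each link carries one packet per step. Session $\beta$ injects packets periodically at rate $r_\beta$ along a fixed simple path of length $d_\beta$, and the total rate on each link is at most $1/2$. Then a fixed schedule delivers every packet of session $\beta$ within $C(d_\beta+1/r_\beta)$ steps.*

**Lemma 3.3.** *For a suitable universal $L$, Flow-Hedge can be run within the capacities $b_e$.*

*Proof:* We show that hosts obtain the values of shell $k$ within $C2^k$ rounds after each $k$-block, and that reports of scale $j$ reach $v$ within a further $C2^j$ rounds. The constants do not depend on $L$. A group of scale $j$ involves only shells $k\le j$. For large $L$, induction over time then shows that its host and $v$ both know its $n$-th report before its block $n+2$ begins, as (4) requires.

*Values, in odd rounds.* A tree edge $e$ whose lower endpoint is in $V_l$ is needed only by shells $k\ge l$. Let $\nu_{e,k}$ be the least power of two that is at least $4(k-l+1)^2$. The reciprocals sum over $k$ to less than $1/2$, so the odd rounds contain disjoint arithmetic progressions with these differences. Shell $k$ sends one bit over $e$ in each round of its progression. Fix $k$ and write $\nu_e=\nu_{e,k}$. These periods do not increase down the tree, are $O((k+1)^2)$, and sum to $O(2^k)$ along any downward path.

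A value $\tilde y$ is sent as approximations $\tilde y^{(r)}\in2^{-r}\mathbb Z$, for $0\le r\le3k$, with $|\tilde y^{(r)}-\tilde y|\le2^{-r}$ and $\tilde y^{(3k)}=\tilde y$. Given its predecessor, each approximation is specified by a three-bit *digit*.

A host can produce digit $r$ from the digits up to $\min(r+2,3k)$ of its inputs. If $r+2\ge3k$, the inputs are exact. Otherwise it evaluates $y$, a $1$-Lipschitz function of the inputs, on their approximations and rounds to the nearest multiple of $2^{-r}$. The distance to $\tilde y$ is at most $2^{-r-2}+8^{-k}+2^{-r-1}\le2^{-r}$.

On every edge, send digit $r$ of the group with color $g\in\{0,\dots,\chi_k-1\}$ in position $P=g(3k+1)+r$, padding unused positions. By Lemma 3.2(c) there are no collisions, and position $P$ needs only incoming positions up to $P+2$. Its completion time, counted from the end of the block, satisfies

$$t(e,P)\le3\nu_e+\max\Big\{0,\ t(e,P-1),\ \max_{e'\text{ directly below }e}t(e',P+2)\Big\}.$$

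Let $\Sigma_e$ be the largest sum of periods along a downward path strictly below $e$. Induction gives $t(e,P)\le3\nu_e(P+1)+9\Sigma_e$. The total time is therefore $O((k+1)^3\chi_k+2^k)=O(2^k)$.

*Routes for reports.* Fix $(j,s)$, and consider the groups formed away from $v$ with $j_A=j$ and $s_A=s$. Order the parts of every group. Each part $B$ of such an $A$, other than the first, will get a route from the host of $A$ to $v$. The route carries the report coordinates of $B$ and of the first part, which take $2(3s+1)$ bits per block.

Call a group $B$ *large* if $2^{J-j}x^j(B)\ge2^s$. By (9), all parts of $A$ are large. From each non-first part $B$, descend repeatedly to the first large part, ending at a group $B^*$ with no large part. The start of a descent is its only group that is not a first large part, so the descents are disjoint. Hence the groups $B^*$ are distinct minimal large groups, and are disjoint sets.

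Their agents are within distance $2^j$ of $v$. By (8), a union $S$ of $n$ of them satisfies $n2^s\le2f_{2^j}(S)$. Apply integral max-flow min-cut to $G_{2^j}$ with doubled capacities, and project to $G$. For each $B^*$ we obtain $2^s$ paths of length at most $2^j$ from members of $B^*$ to $v$. Each directed edge $e$ is used at most $2^{j+1}b_e$ times. Split it into $b_e$ one-bit links, each used at most $2^{j+1}$ times.

Choose one path for each $B^*$, independently and uniformly. The load of a link has mean at most $2^{j+1-s}$. By the Chernoff bound, it exceeds $12\cdot2^{j-s}+3j+3$ with probability at most $2^{-3j-3}$. Each such event shares choices with at most $2^{j+1}\cdot2^{s+j}\le2^{3j+1}$ events, counting itself. The Lovász local lemma gives a choice avoiding all of them.

The route of $B$ goes down the tree from the host of $A$ to the start $i\in B^*$ of its chosen path, and then follows that path, with loops erased. Its length is at most $2^{j+1}$. The chains of groups from the various $B$ down to their singletons $\{i\}$ are disjoint. Each downward use of an edge can thus be charged to a different travelling group crossing it, and there are at most $\sum_{k\le j}\chi_k$ of these. In total, a link lies on $O(2^{j-s}+(j+1)2^{j/2})$ routes of type $(j,s)$.

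*Reports, in even rounds.* Give each route $2(3s+1)$ sessions of one-bit packets, each of rate $1/(L_02^j)$ per even round. The total rate on a link is at most

$$\frac C{L_0}\sum_{j=0}^J\sum_{s=m_j}^j(s+1)\big(2^{-s}+(j+1)2^{-j/2}\big)\le\frac{C'}{L_0}.$$

Choose the integer $L_0$ to make this at most $1/2$. The scheduling theorem then gives delay $O(2^j)$, including the wait for an injection. The schedule is fixed, so packets need no headers, and dummy bits fill unused injections. Finally, choose $L$ sufficiently large compared with $L_0$ and the delay constants. ∎

## 4. MAIN RESULTS

Theorems 4.1 and 4.3 together prove (1).

**Theorem 4.1.** *Under Assumptions A1–A3, if $T\ge\Lambda$, Flow-Hedge with $\eta=\sqrt{\Lambda/T}$ has regret at most $C\sqrt{T\Lambda}$ on every loss sequence. Consequently $R_v(T)\le C\min\{T,\sqrt{T\Lambda}\}$ for all $T$.*

*Proof:* Append zero losses so that $L2^J$ divides $T$. As $2^J<2\Lambda$, this changes $T$ by at most a constant factor. Sum (5) along the chain of expert $i$, using Lemma 3.2 and $\sum_t\tilde y_{B,t}\le\sum_ty_{B,t}$. This gives

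$$\sum_ty_{V,t}\le\sum_t\ell_{i,t}+\frac{C\Lambda}\eta+12(L2^J+4\eta T).\tag{10}$$

Put $\tilde\ell_{i,t}=y_{\{i\},t}+\sum_{B\ni i}(\tilde y_{B,t}-y_{B,t})$. Expanding the nested mix losses yields $y_{V,t}=M_{q_t}(\tilde\ell_t)$. An expert $i\in V_k$ lies in at most $2^k$ travelling groups. On the $n$-th $k$-block, therefore,

$$y_{\{i\},t}-\tilde\ell_{i,t}=\rho_{i,n}-\rho_{i,n-1},\qquad\rho_{i,0}=0,\qquad0\le\rho_{i,n}\le4^{-k}.$$

Also $\tilde\ell_{v,t}=\ell_{v,t}$. In particular $\tilde\ell_t\in[-1,2]^V$, and Hoeffding's lemma gives

$$\langle q_t,\tilde\ell_t\rangle\le y_{V,t}+9\eta/8.\tag{11}$$

For $i\in V_k$, the weight $q_t(i)$ is constant on $k$-blocks. Replacing $\ell_{i,t}$ by its block average therefore does not change $\sum_tq_t(i)\ell_{i,t}$. Suppose blocks of $g_n$ scales $j\ge k$ end with the $n$-th $k$-block. By Theorem 2.1 and Lemma 3.2(b), $\ln q_t(i)$ then drops by at most $2^{k+4}\eta g_n$. Since $\sum_ng_n\le2T/(L2^k)$, (3) gives

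$$\sum_t\sum_{i\in V_k}q_t(i)(\ell_{i,t}-\tilde\ell_{i,t})\le2^{-k}(L+32\eta T).$$

Sum over $k$ and combine with (10) and (11). The regret is at most $C(\Lambda/\eta+\eta T+\tau)=O(\sqrt{T\Lambda})$. For $T<\Lambda$, use the trivial bound $T$. ∎

For the converse, the adversary gives each expert a random sign and subtracts whatever the forecaster's weights reveal about it. Cuts in $G_h$ limit how much must be subtracted. Call a probability vector $\mu$ *$h$-hidden* if $\langle\mu,y\rangle\le1/36$ for all $y\in K_h$.

**Lemma 4.2.** *There is a universal $\gamma\in(0,1)$ with the following property. Let $\mu$ be $h$-hidden, $1\le d\le h+1$ and $n\ge1$. For any deterministic protocol and any past losses, there are losses for the next $nd$ rounds such that the regret over these rounds is at least $\gamma d\sqrt n$ against a set of experts of $\mu$-measure at least $\gamma$.*

*Proof:* First consider $d$ rounds. Draw $\sigma$ uniformly from $\{\pm1\}^V$, and let $Q_1,\dots,Q_d$ be the weights played. Define recursively

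$$\bar\sigma_{i,r}=\mathbb E[\sigma_i\mid Q_1,\dots,Q_r],\qquad g_{i,r}=\frac{\sigma_i-\bar\sigma_{i,r}}4,\qquad\ell_{i,r}=\frac12-g_{i,r}\in[0,1].$$

The recursion is valid because $Q_r$ depends only on earlier losses. Let $Q=(Q_1,\dots,Q_d)$ and let $\iota_i=I(\sigma_i;Q)$ be the mutual information in bits. We claim that $\iota\in K_h$.

Take $S$ with $f_h(S)<\infty$ and a minimum cut in $G_h$. Identify $(u,r)$ with the history of agent $u$ after $r$ of these rounds. No infinite arc is cut. Hence every $(v,r)$ is on the sink side, and if $(u,r)$ is on the sink side, then $u\notin S$ and all earlier copies of $u$ are on the sink side.

By induction on $r$, the sink-side histories are determined by $\sigma_{V\setminus S}$ and the messages on cut arcs. Indeed, $(v,r-1)$ determines $Q_1,\dots,Q_r$, and hence, with $\sigma_u$, the loss $\ell_{u,r}$ for each $u\notin S$. Every incoming message either is on a cut arc or is computed from a sink-side history and such a loss.

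Given $\sigma_{V\setminus S}$, the sequence $Q$ thus takes at most $2^{f_h(S)}$ values. Independence of the signs gives

$$\iota(S)\le I(\sigma_S;Q)\le I(\sigma_S;Q\mid\sigma_{V\setminus S})\le f_h(S),$$

which proves the claim. Pinsker's inequality gives $\mathbb E\bar\sigma_{i,r}^2\le2\iota_i$, so $\sum_i\mu_i\mathbb E\bar\sigma_{i,r}^2\le1/18$.

The regret against $i$ is $X_i=\sum_rg_{i,r}-Y$, where $Y=\sum_r\langle Q_r,g_r\rangle$. We have $\mathbb EX_i=0$, $|X_i|\le d$ and $|Y|\le d/2$. Moreover $\mathbb E[\sigma_ig_{i,r}]=(1-\mathbb E\bar\sigma_{i,r}^2)/4$. Since $\mu\in K_h$, we also have $\mathbb E|\langle\mu,\sigma\rangle|\le\|\mu\|_2\le1/6$. Therefore

$$\sum_i\mu_i\mathbb E[\sigma_iX_i]\ge\frac d4\cdot\frac{17}{18}-\frac d{12}\ge\frac d8,\qquad\text{so}\qquad\sum_i\mu_i\mathbb EX_i^2\ge\frac{d^2}{64}.$$

Repeat this construction $n$ times with fresh signs, each time conditionally on the entire past. Draw an expert independently from $\mu$, and let $Z$ be the total regret against it divided by $d\sqrt n$. For each expert the $n$ increments are bounded martingale differences. Hence $\mathbb EZ=0$ and $1/64\le\mathbb EZ^2\le1$, and Azuma's inequality gives $\mathbb EZ^4\le16$.

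Hölder's inequality now gives $\mathbb EZ^+=\frac12\mathbb E|Z|\ge2^{-12}$. By Paley–Zygmund, $\Pr(Z\ge2^{-13})\ge2^{-26}$. Some realization of the signs proves the lemma with $\gamma=2^{-26}$. ∎

**Theorem 4.3.** *For every network, every agent $v$ and every $T\ge1$,*

$$R_v(T)\ge c\min\{T,\sqrt{T\Lambda}\}.$$

*Proof:* Put $n=\max(1,\lfloor T/\Lambda\rfloor)$. We apply Lemma 4.2 successively, keeping only the experts against which every application has succeeded. Let $\omega$ be the sum of the values of $d$ used. The regret against a survivor is at least $\gamma\omega\sqrt n$. It suffices to reach $c\min(T,\Lambda)\le\omega\le\min(T,\Lambda)$, since then $n\omega\le T$ and the remaining rounds can be filled with zero losses.

Take $p$ and $z^j$ from Lemma 3.1. Start with $A=\operatorname{supp}p$ and $j=J$. While $j\ge-1$, put $A^+=\{i\in A:z_i^j\le p(A)/72\}$ and proceed as follows.

- If $p(A^+)\ge p(A)/2$, then $\mu=p(\cdot\mid A^+)$ satisfies $\mu_i\le p_i/(36z_i^j)$. By (7) it is $\lfloor2^j\rfloor$-hidden. Apply the lemma with $d=\lfloor2^j\rfloor+1$ and replace $A$ by the successful experts of $A^+$. This keeps at least a fraction $\gamma/2$ of the mass.
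- Otherwise replace $A$ by $A\setminus A^+$, which keeps at least half the mass, and decrease $j$ by one.

Suppose that this procedure, run without a time limit, ends after $n_j$ applications at each scale $j$. A final survivor $i$ was outside $A^+$ when scale $j$ was left, so

$$\ln(1/z_i^j)\le\ln72+(J-j)\ln2+\ln(2/\gamma)\sum_{l\ge j}n_l.$$

Multiply by $2^j$ and sum. Equality in (6) gives $\Lambda'\le C_1(\omega+\tau)$ for a universal $C_1\ge1$.

If $\Lambda\ge(4C_1+2)\tau$, the procedure therefore cannot end with $\omega<\Lambda/(4C_1)$. Stop it at $\omega=\lfloor\min(T,\Lambda/(4C_1))\rfloor$, shortening the last $d$ if necessary.

If $\Lambda<(4C_1+2)\tau$, it suffices to find an $h$-hidden vector with $c\tau\le h+1\le\tau$ and apply the lemma once, with $d=\min(h+1,T)$. Choose $S$ with $f_{\tau-1}(S)<|S|$, and put $g=\lfloor(\tau-1)/36\rfloor$. Then $f_g(S)<|S|/36$.

If $|S|\ge36$, the uniform vector on $S$ is $g$-hidden. Otherwise $f_g(S)=0$, so some agent is farther than $g$ from $v$. If $g\ge72$, at least $36$ agents on its shortest path are farther than $\lfloor g/2\rfloor$, and the uniform vector on them is $\lfloor g/2\rfloor$-hidden. If $g<72$, then $\Lambda$ is bounded by a universal constant, and independent fair binary losses give the classical bound $c\sqrt T$. ∎

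The parameter $\Lambda$ is easy to evaluate on familiar networks.

**Corollary 4.4.** *Suppose one unit from every agent can be routed fractionally to $v$ along paths of length at most $d$, with load at most $\kappa b_e$ on each edge. Then $\Lambda\le2\kappa+d(1+\ln N)$. Conversely, $\Lambda\ge|S|/b(\partial S)$ for every nonempty $S\not\ni v$, where $b(\partial S)$ is the capacity leaving $S$. Also $\Lambda\ge d\ln n$ whenever $n$ agents are at distance at least $d$ from $v$.*

*Proof:* Launch $1/\kappa$ times the routing at each of the times $0,\dots,h-d$. This gives $f_h(S)\ge(h-d+1)|S|/\kappa$. Hence $\tau\le d+\kappa$ and $H_h\le\ln^+(\kappa/(h-d+1))$ for $h\ge d$. These entropies sum to at most $\kappa$, and each earlier one is at most $\ln N$.

For the converse, $f_h(S)\le h\,b(\partial S)$ bounds $\tau$ from below. The uniform vector on the $n$ distant agents has $H_h=\ln n$ for all $h<d$. ∎

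With $b$ bits on every link, routing along uniformly random shortest paths gives the following orders for every agent.

| Network | Order of $\Lambda$ |
|---|---|
| Complete graph | $\ln N$ |
| Hypercube | $N/(b\ln N)+\ln^2N$ |
| Bounded-degree expander, or complete binary tree | $N/b+\ln^2N$ |
| Square grid | $N/b+\sqrt N\ln N$ |
| Cycle | $N\ln N$ |

Expanders and binary trees have the same rate although their spectral gaps are very different.

In general, $\Lambda$ is not a sum of separate costs for congestion and distance. Take a hub with $2^m$ leaves, joined to $v$ by a one-bit edge and also by a path of $m$ edges, with all other capacities infinite. Then $\tau\le m+1$, and making the one-bit edge infinite gives $\Lambda=O(m\ln m)$. With the one-bit edge, however, the set of leaves has $f_h\le h$ for $h\le m$, so $\Lambda\asymp m^2$.

The last result concerns protocols that serve all agents at once. Let $\tau^*$ be the largest evacuation time over all agents, and let $D$ be the diameter.

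**Theorem 4.5.** *(a) One deterministic protocol gives every agent regret $O(\sqrt{T\tau^*}\ln N)$.*

*(b) With shared randomness and one bit per link per round, every agent can attain expected regret $O\big(\sqrt{T(D+\ln N)\ln N}\big)$ on every fixed loss sequence.*

*Proof:* (a) We use the multicast theorem of [18]: in an acyclic network with integer capacities, if the source has minimum cut at least $n$ to each of $N$ sinks, a linear code over any field of size at least $N$ delivers $n$ symbols to all of them.

Add to $G_{\tau^*}$ a source with one unit arc to each $(i,0)$. Its minimum cut to each $(u,\tau^*)$ is $N$. The $N$ source arcs carry an invertible transform of the message, so they may be taken to carry the agents' own symbols. Thus all agents can exchange one bit each in $\Delta=\tau^*\lceil\log_2N\rceil$ rounds.

Every agent now runs (4) on all $N$ experts, with uniform prior and $\epsilon=1$. By (5) and Hoeffding's lemma, the regret is $O(\Delta\ln N/\eta+\Delta+\eta T)$. Optimize $\eta$ when $T\ge\Delta$, and use the trivial bound otherwise.

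(b) We follow a perturbed leader [19]. Draw shared independent standard Gumbel variables $Z_i$, and put $U_i(t)=Z_i/\eta-\sum_{s\le t}\ell_{i,s}$. The maximizer of $U(t-1)$ has the Hedge distribution $p_t$. Expert $i$ leads by more than $\delta$ with probability

$$\frac{p_t(i)}{p_t(i)+(1-p_t(i))e^{\eta\delta}}\ge p_t(i)e^{-\eta\delta}.$$

So the lead is at most $\delta$ with probability at most $\eta\delta$.

Use blocks of $\Delta=\lceil C(D+\ln N)\rceil$ rounds. After each block, the agents find the maximum of $\lfloor U_i\rfloor$ and a maximizer. The maximum is within $\Delta$ of its previous, commonly known value. It therefore suffices to compare words of $O(\ln\Delta+\ln N)$ bits, each holding a clipped difference and a name. Sending the most significant bits first, the largest word is pipelined up a breadth-first tree and broadcast back within one block.

All agents follow that expert in the subsequent block, and follow the maximizer of $U(0)$ in the first two blocks. Their choice is the current leader whenever the lead exceeds $2\Delta+1$. The expected regret is thus at most $\ln N/\eta+\eta T/8+\eta T(2\Delta+1)$. Optimizing $\eta$ finishes the proof. ∎

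By Theorem 4.3, part (a) is optimal for the worst agent up to a factor $O(\ln N)$. On a bounded-degree expander with one-bit links and $T\ge N$, part (b) gives $O(\sqrt T\ln N)$, while every deterministic protocol suffers $\Omega(\sqrt{TN})$.

## 5. CONCLUSION

We have determined, up to universal constants, the deterministic minimax regret of every agent in every bandwidth-limited network, for every horizon. It is governed by the entropies of the flows that can reach the agent over time. Randomization removes the cost of congestion up to logarithmic factors, although it gives no advantage in the centralized convex problem. Two questions remain open: whether one protocol can attain (1) for all agents simultaneously, and whether the rate can be reached without advance knowledge of the network.
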